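# Optimal Logarithmic Regret for $L_1$-Based Adaptive Identification with Saturated Observations and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best $\ell_1$ predictor of a saturated output depends on the noise only through its median. Yet the recursive algorithms that learn this predictor without persistent excitation must be given the whole noise distribution. We remove this requirement. The noise has conditional median zero, and its conditional density obeys a few known bounds. Otherwise its law is unknown, may change at every step in response to the past, and need not have any moments. For arbitrary bounded adapted regressors in $\mathbb R^d$ and any $\eta>0$, we construct a recursion of fixed dimension whose accumulated $\ell_1$ regret is almost surely at most $(1+\eta)\frac{d}{4h}\log n+O(1)$, where $h$ is the lower bound on the noise density at zero. The constant $d/(4h)$ cannot be improved even when the noise is known and there is no saturation. The parameter estimates converge at the Lai–Wei rate determined by the regressors whose noise-free output is unsaturated. For analytic noise densities the recursion stores $O(d^2)$ numbers. In general its size is exponential in $d$, and we prove that exponential memory is necessary for regret polynomial in $d$ and $\log n$, even for $C^\infty$ densities.

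## I. Introduction

Many outputs can be measured only within a range. Sensors clip, economic variables are censored, and criminal sentences are confined to statutory limits [1], [2]. For such data the $\ell_1$ criterion has an advantage beyond its insensitivity to outliers. Medians commute with saturation, so the best $\ell_1$ predictor is the saturated noise-free output, whatever the law of the median-zero noise. One would therefore like to learn this predictor recursively, from closed-loop data, without a noise model.

The existing closed-loop theory needs such a model. Lai and Wei [3] showed that least squares is strongly consistent when $\log\lambda_{\max}=o(\lambda_{\min})$ for the information matrix. This condition was extended to binary and saturated observations in [4], [5]. Zheng and Guo [1] obtained it for a two-step weighted least absolute deviation (TSWLAD) algorithm, together with regret bounds that need no excitation, and [6] treats quantized outputs in the same way. All of these nonlinear recursions evaluate the conditional noise distribution at each step. The dependence is essential to TSWLAD: Section IV shows that the contaminated noise simulated in [1] can make it inconsistent.

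Methods without a noise model have been studied under stronger conditions on the data. Powell's censored least absolute deviation estimator [7] minimizes a nonconvex criterion over the whole sample, and assumes persistent excitation (PE) of the unsaturated regressors. The estimators of [8]–[10] first select observations that appear unsaturated, and [11] treats stationary dynamic models. Among recursive methods, the streaming censored quantile regression of [12] uses independent data and a consistent initial estimate. The binary identification algorithm of [13] allows unknown nonstationary noise, but needs independent inputs and has a cube-root rate. Online quantile regression without censoring is studied in [14]. General aggregation methods [15] offer a route to logarithmic regret through a parameter grid, but the grid has $n^{\Theta(d)}$ points. For a related model with Massart noise, there are statistical query lower bounds [16].

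This paper shows that a recursion of fixed dimension can do without both the noise model and excitation, at no cost in the leading term of the minimax regret. The contributions are the following.

1. We replace the distribution-dependent correction terms of [1] by a *reflected sign*, computed from the observation alone. The resulting two-step algorithm has regret $(1+\eta)\frac d{4h}\log n+O(1)$ under unknown time-varying noise, and this constant is optimal (Theorems 1 and 3).
2. We prove strong consistency under the Lai–Wei condition for Powell's information matrix (Theorem 2). This matrix cannot be replaced by the full information matrix (Theorem 4(i)).
3. We show that the price of not knowing the noise is memory. For analytic densities, $O(d^2)$ numbers suffice. For $C^\infty$ densities, a guarantee like Theorem 1 requires $e^{\Omega(d)}$ bits, with no complexity assumption (Theorem 4(ii)).

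Section II states the algorithm and the theorems, and Section III proves them. Section IV gives an example and Section V concludes. Three technical lemmas are proved in the Appendix.

## II. The main results

### A. Problem formulation

The system is
$$y_{k+1}=S_k(\phi_k^{\mathrm T}\theta+\varepsilon_{k+1}),\qquad S_k(x)=\min\{\max\{x,l_k\},u_k\},\qquad k\ge0, \tag{1}$$
with unknown $\theta\in\mathbb R^d$. The sensors of [1] may report values $L_k\le l_k$ and $U_k\ge u_k$ outside the observable range. Clipping their reports reduces them to (1).

Write $z_k=\phi_k^{\mathrm T}\theta$. The best predictor is $\hat y^*_{k+1}=S_k(z_k)$. Given weights $b_k$, we measure an adaptive predictor $\hat y_{k+1}$ by
$$\mathrm{Reg}_n=\sum_{k<n}b_k\big(|y_{k+1}-\hat y_{k+1}|-|y_{k+1}-\hat y^*_{k+1}|\big),\qquad \mathrm{Err}_n=\sum_{k<n}b_k(\hat y_{k+1}-\hat y^*_{k+1})^2 .$$
The bounds involve
$$r_n=1+\sum_{k<n}\|\phi_k\|^2,\qquad \Gamma_n=\sum_{k<n}b_k\phi_k\phi_k^{\mathrm T}\,\mathrm I_{[l_k\le z_k\le u_k]} .$$

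### B. Notations and assumptions

**Notations.** The filtration is $\{\mathcal F_k\}$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The closed Euclidean unit ball is $D$. For $A>0$, let $\|x\|_A^2=x^{\mathrm T}Ax$, and let $\Pi_A$ be the projection onto $D$ in this norm. Logarithms are natural.

**Assumption 1.** The variables $\phi_k$ and $b_k$ are observed and $\mathcal F_k$-measurable, with $\|\phi_k\|\le1$ and $0\le b_k\le1$. Moreover, $\theta\in D$.

Other known bounds on $\phi_k$ and $\theta$ reduce to these by scaling.

**Assumption 2.** The thresholds $l_k\in[-\infty,\infty)$ and $u_k\in(-\infty,\infty]$ are observed and $\mathcal F_k$-measurable. They satisfy $u_k-l_k\ge\Delta$ for a known $\Delta\in(0,1]$.

**Assumption 3.** The noise $\varepsilon_{k+1}$ is $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, it has an *unknown* distribution function $F_{k+1}$ with density $f_{k+1}$. For known $h,H,L>0$ and $\alpha\in(0,1]$, almost surely, for all $k$ and $x$,
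$$F_{k+1}(0)=\tfrac12,\quad f_{k+1}(0)\ge h,\quad f_{k+1}(x)\le H,\quad |f_{k+1}(x)-f_{k+1}(0)|\le L|x|^\alpha .$$

The next assumption is used only to reduce the memory.

**Assumption 4.** For a known $\tau>0$, each $f_{k+1}$ extends analytically to the strip $|\operatorname{Im}x|<\tau$, with modulus at most $H$ there.

**Remark 1.** Assumption 3 allows skewness, gaps in the support and infinite mean. Assumption 4 covers Gaussian, Student, Cauchy and logistic laws with scales in a compact subset of $(0,\infty)$, and all their mixtures. The family, scale and mixing weights may depend on $\phi_k$ and on the past. Compared with [1], we add a modulus of continuity at the median and a lower bound on the width of the observable range. The latter excludes binary sensors.

### C. Adaptive identification algorithm

For $x\in[l_k,u_k]$, let $\sigma_{k+1}(x)=1$ if $y_{k+1}>x$ or $y_{k+1}=u_k$, and let $\sigma_{k+1}(x)=-1$ otherwise. Almost surely this is the sign of $z_k+\varepsilon_{k+1}-x$. Outside $[l_k,u_k]$ that sign cannot be observed, and we use the following substitute.

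**Definition 1.** For $t$ within distance $\Delta$ of $[l_k,u_k]$, the *reflected sign* is
$$g_{k+1}(t)=2\sigma_{k+1}(S_k(t))-\sigma_{k+1}(2S_k(t)-t). \tag{2}$$

Fix $\eta,p\in(0,1)$, and set
$$\kappa=\frac\eta{30},\qquad \rho=c_0d^{-1/\alpha},\qquad \beta_k=\beta_0+\frac{\kappa d}{h}\log r_k,\qquad \beta_0=C_0d^{C_0}\log^2\frac2p .$$
Here $c_0$ is sufficiently small and $C_0$ is then sufficiently large, as specified in Section III. These constants, and all constants denoted by $C$, depend only on $h,H,L,\alpha,\Delta,\eta$, and on $\tau$ when Assumption 4 is used. We also put
$$x_*=\min\{1,(h/2L)^{1/\alpha}\},\qquad \bar h=hx_*/2 .$$

**Algorithm 1 (two-step reflected least absolute deviation).**

*Step 1.* Compute a preliminary prediction $m_k$ by Step 1A or Step 1B below.

*Step 2.* Start from $\theta_0=0$ and $A_0=\beta_0I$. Let $t_k$ be the point of $[m_k-\rho,m_k+\rho]$ nearest to $\phi_k^{\mathrm T}\theta_k$. Set
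$$\hat y_{k+1}=S_k(t_k),\qquad \delta_k=|t_k-S_k(t_k)| .$$
Call time $k$ *active* if
$$l_k-\rho\le m_k\le u_k+\rho\quad\text{and}\quad \delta_k^2\le\frac{2\beta_k}{\kappa}\,\phi_k^{\mathrm T}A_k^{-1}\phi_k . \tag{3}$$
At active times put $a_k=b_k$ and $v_{k+1}=g_{k+1}(t_k)+2h(t_k-\phi_k^{\mathrm T}\theta_k)$. At other times put $a_k=v_{k+1}=0$. Update
$$\begin{aligned}A_{k+1}&=A_k+2ha_k\phi_k\phi_k^{\mathrm T}+(\beta_{k+1}-\beta_k)I,\\ \theta_{k+1}&=\Pi_{A_{k+1}}\{\theta_k+a_kA_{k+1}^{-1}\phi_kv_{k+1}\}.\end{aligned} \tag{4}$$

**Step 1A (general noise).** Fix a $\rho/4$-net $\vartheta_1,\dots,\vartheta_N\in D$ of $D$, with $N\le(9/\rho)^d$, and set $\pi_{0,i}=1/N$. Let $\chi$ be the continuous odd function that equals $0$ on $[0,\rho/2]$, equals $1$ on $[3\rho/4,\infty)$, and is linear in between. Let $z_{k,i}$ be the point of $\mathcal J_k=[l_k-2\rho,u_k+2\rho]$ nearest to $\phi_k^{\mathrm T}\vartheta_i$. Take $m_k$ to be the smallest solution in $[\min_iz_{k,i},\max_iz_{k,i}]$ of
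$$\sum_i\pi_{k,i}\,\chi(z_{k,i}-m_k)=0 . \tag{5}$$
A solution exists by the intermediate value theorem. With $\nu=h\rho/144$, update
$$\pi_{k+1,i}=\pi_{k,i}\big[1+\nu\chi(z_{k,i}-m_k)\,g_{k+1}(m_k)\big].$$

**Step 1B (analytic noise).** Stage $j\ge1$ consists of the times $k$ with $\lfloor(1+\log r_k)^{1/4}\rfloor=j$. At its start, reset $\bar\theta_k=0$ and $\bar A_k=\bar\beta_jI$, where
$$\bar\beta_j=\frac{K^2}{\bar h}\Big(\frac{16d}{\rho^2}+4j+4\log\frac2p\Big).$$
If $l_k>1$, put $m_k=l_k-2\rho$. If $u_k<-1$, put $m_k=u_k+2\rho$. Otherwise put $m_k=\phi_k^{\mathrm T}\bar\theta_k$. An update is made only in this last case, and only if $\phi_k^{\mathrm T}\bar A_k^{-1}\phi_k>\rho^2/(8\bar\beta_j)$. It is
$$\bar A_{k+1}=\bar A_k+\bar h\phi_k\phi_k^{\mathrm T},\qquad \bar\theta_{k+1}=\Pi_{\bar A_{k+1}}\{\bar\theta_k+\bar A_{k+1}^{-1}\phi_k\,\bar g_{k+1}(m_k)\}.$$
Here $\bar g_{k+1}$ is a higher-order version of (2), bounded by $K\le Cd^C$. Both are given explicitly in (20).

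**Remark 2.** When a prediction lies at distance $\delta$ beyond a threshold, there are two obvious options. Discarding the observation can freeze a wrong estimate forever. Using the sign at the threshold creates a bias of order $\delta$, which is comparable to the error being corrected. Near the median, reflection reduces this bias to $O(\delta^{1+\alpha})$. The test (3) then does two jobs. It rejects an observation only when the prediction is already exact, up to a controlled set of exceptions. It also keeps the accumulated squared bias of the accepted observations small. Step 1 needs only the fixed accuracy $\rho$, which is why the state does not grow with $n$.

**Remark 3.** The two-step organization follows [1], [5], and preliminary selection of observations goes back to [8]–[10]. Recursion (4) is a projected Newton step [4], [18]. Formula (2) applies the classical reflection formula for extending differentiable functions [17] to an empirical sign. Step 1A combines probabilistic bisection [19] with defensive forecasting [20]. Step 1B combines analytic extrapolation [22] with a data selection rule from misspecified linear bandits [21].

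### D. The main theorems

In Theorems 1 and 2, Algorithm 1 is run either with Step 1A under Assumptions 1–3, or with Step 1B under Assumptions 1–4. Its state consists of $e^{O(d\log 2d)}$ real numbers in the first case and $O(d^2)$ in the second, independently of $n$.

**Theorem 1.** There is an almost surely finite random variable $\Xi$, with $\mathbb P\{\Xi\le Cd^C\log^2(2/p)\}\ge1-p$, such that almost surely, for all $n$,
$$\max\{\mathrm{Reg}_n,\ h\,\mathrm{Err}_n\}\le(1+\eta)\frac d{4h}\log r_n+\Xi .$$

By the Cauchy–Schwarz inequality, the bound on $\mathrm{Err}_n$ gives the averaged regret rate of [1, Theorem 2], now for unknown noise. The bound on $\mathrm{Reg}_n$ says that the averaged $\ell_1$ loss exceeds that of the best predictor by at most $O(\log n/n)$. In comparison, [1, Theorem 3] assumes more than four moments and bounds this loss by the root mean square noise level plus $O((\log\log n/n)^{1/4})$.

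**Theorem 2.** Let $\tilde\theta_n=\theta-\theta_n$. Almost surely, $\tilde\theta_n^{\mathrm T}\Gamma_n\tilde\theta_n\le C(d\log r_n+\Xi)$ for all $n$. In particular,
$$\|\tilde\theta_n\|^2=O\Big(\frac{1+\log r_n}{\lambda_{\min}\{\Gamma_n\}}\Big)\quad\text{a.s.},$$
and $\theta_n\to\theta$ almost surely on the event where this ratio tends to zero.

No margin between $z_k$ and the thresholds is required. The next theorem shows that the constant in Theorem 1 is optimal.

**Theorem 3.** Suppose there is no saturation, $b_k=1$, and $\phi_k$ cycles through the coordinate vectors. Let the noise be independent with the known density $he^{-2h|x|}$. Then for every adaptive predictor and Lebesgue-almost every $\theta\in D$,
$$\limsup_{n\to\infty}\frac{\mathrm{Reg}_n}{\log r_n}\ge\frac d{4h}\quad\text{a.s.}$$

This density satisfies Assumption 3 whenever $L\ge h(2h)^\alpha$. For every such class, $d/(4h)$ is therefore the exact minimax coefficient of the almost sure regret.

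Finally, a *$B$-bit predictor* has a state in $\{0,1\}^B$, where $B\ge1$. Its prediction is an arbitrary randomized function of $k$, the state and $\phi_k$. Its next state is an arbitrary randomized function of these and $y_{k+1}$.

**Theorem 4.** Consider the systems satisfying Assumptions 1–3 with $[l_k,u_k]=[\frac12,\frac32]$, $b_k=1$, $h=\frac15$, $H=2$, $\alpha=1$ and a sufficiently large absolute constant $L$. Restrict further to deterministic regressors and independent noises with positive $C^\infty$ densities.

(i) For any regressor sequence, each $\theta$ with $\|\theta\|\le\frac14$ can be paired with a noise sequence so that all these systems have the same law of observations.

(ii) Let $N=\lfloor e^{d/64}\rfloor$ and $T=\lfloor N/(64B)\rfloor$. For every $B$-bit predictor there is such a system, with periodic regressors, for which
$$\mathbb P\{\mathrm{Err}_{TN}\ge T/128\}\ge1/8 .$$

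**Remark 4.** By (i), even PE of the full regressor sequence does not ensure identifiability. In (ii) the horizon satisfies $TN\le e^{d/32}$. Hence any bound $\mathrm{Err}_n\le\mathrm{poly}(d,\log n)$ that holds with probability above $7/8$, as in Theorem 1, forces $B\ge e^{d/64}/\mathrm{poly}(d)$. The lower bound counts bits, so it applies to every digital implementation. Algorithm 1 is analyzed in real arithmetic, as in [1].

## III. Proofs of the main theorems

Put $h_k=f_{k+1}(0)\in[h,H]$ and $G_k(x)=1-2F_{k+1}(-x)$. Then
$$\mathbb E_k\,\sigma_{k+1}(x)=G_k(z_k-x),\qquad x\in[l_k,u_k]. \tag{6}$$
The function $G_k$ is nondecreasing and $2H$-Lipschitz. Assumption 3 gives
$$|G_k(x)-2h_kx|\le2L|x|^{1+\alpha},\qquad \operatorname{sgn}(x)\,G_k(x)\ge h\min\{|x|,x_*\}. \tag{7}$$
In particular, $\bar h\le\frac12$, and $xG_k(x)\ge\bar hx^2$ for $|x|\le2$.

With $c_1=17H/h$, we take $c_0$ small enough and $C_0$ large enough that
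$$2\rho\le\Delta,\qquad 16H\rho\le\kappa,\qquad c_1\rho\le x_*,\qquad 24L(c_1+4)^2\rho^\alpha\le\kappa h, \tag{8}$$
$$\beta_0\ge\max\{1,\ 2h+\kappa d/h,\ 8h/\kappa^2\}. \tag{9}$$
One further condition on each constant appears in the proof of Lemma 7.

The first two lemmas are standard. Lemma 2 follows from Hoeffding's lemma and Ville's maximal inequality.

**Lemma 1** (see [1]). For $A>0$ and $x\in\mathbb R^d$, $\|\theta-\Pi_A(x)\|_A\le\|\theta-x\|_A$.

**Lemma 2** (see [26]). Let $X_{k+1}$ be $\mathcal F_{k+1}$-measurable with $|X_{k+1}|\le B_k$, where $B_k$ is bounded and $\mathcal F_k$-measurable. For each $\mu>0$ there is a random variable $Z\ge0$ with $\mathbb P\{Z>x\}\le e^{-x}$ such that, for all $n$,
$$\sum_{k<n}(X_{k+1}-\mathbb E_kX_{k+1})\le\frac\mu2\sum_{k<n}B_k^2+\frac Z\mu .$$

The next three lemmas are proved in the Appendix. Lemma 3 is a variant of the potential inequalities in [3], [23], [28].

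**Lemma 3.** Let $A>0$, $\|\phi\|\le1$, $a\ge0$ and $A'\ge A+a\phi\phi^{\mathrm T}$. Put $w=\phi^{\mathrm T}(A')^{-1}\phi$. Then, for $\gamma>0$,
$$aw\le\log\frac{\det A'}{\det A},\qquad \gamma aw^{1+\gamma}\le\operatorname{tr}A^{-\gamma}-\operatorname{tr}(A')^{-\gamma}.$$

**Lemma 4.** Let $t$ be $\mathcal F_k$-measurable with $\delta=|t-S_k(t)|\le2\rho$. Write $x=z_k-t$ and $g=g_{k+1}(t)$. Then:

(a) $|g|\le3$ and $\mathbb E_kg^2\le1+\kappa$.

(b) If $|x|\le2\rho$, then $|\mathbb E_kg-2h_kx|\le\kappa h|x|+48L\delta^{1+\alpha}$.

(c) If $|x|\ge\rho/4$, then $\operatorname{sgn}(x)\,\mathbb E_kg\ge h\rho/4$.

**Lemma 5.** Let Assumption 4 hold, and put $\xi=\bar h\rho^2/(32\sqrt d)$. The constant $K$ in (20) satisfies $1\le K\le Cd^C$. If $[l_k,u_k]$ meets $[-1,1]$ and $t\in[-1,1]$ is $\mathcal F_k$-measurable, then
$$|\bar g_{k+1}(t)|\le K,\qquad |\mathbb E_k\bar g_{k+1}(t)-G_k(z_k-t)|\le\xi .$$

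Call time $k$ *good* if at least one of the following holds:
$$|m_k-z_k|<\rho;\qquad m_k<l_k-\rho\ \text{ and }\ z_k<l_k;\qquad m_k>u_k+\rho\ \text{ and }\ z_k>u_k. \tag{10}$$
Otherwise call it *bad*. This classification is $\mathcal F_k$-measurable. Let $M_n$ be the number of bad times $k<n$. The following lemma is all that we need from Step 1.

**Lemma 6.** For either version of Step 1, $|m_k|\le1$ at bad times. Moreover, $M_n\le W(1+\log r_n)^{1/2}$ for all $n$, where $W<\infty$ a.s. and
$$\mathbb P\{W\le Cd^C\log(2/p)\}\ge1-p/2 .$$
This constant $C$ does not depend on $C_0$.

***Proof of Lemma 6.*** *Step 1A.* Since $3\nu\le\frac12$, the weights stay positive. By (5), their sum stays equal to one. Fix $i$ with $\|\vartheta_i-\theta\|\le\rho/4$, and put $\chi_k=\chi(z_{k,i}-m_k)$.

Suppose $\chi_k>0$. Then $z_{k,i}>m_k+\rho/2$. As $m_k\in\mathcal J_k$, the point $z_{k,i}$ is not the lower endpoint of $\mathcal J_k$. Hence $\phi_k^{\mathrm T}\vartheta_i\ge z_{k,i}$, and so $z_k>m_k+\rho/4$. The case $\chi_k<0$ is symmetric. By Lemma 4(c),
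$$\chi_k\,\mathbb E_kg_{k+1}(m_k)\ge|\chi_k|h\rho/4=36\nu|\chi_k| .$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le\frac12$,
$$\mathbb E_k\frac{\pi_{k,i}}{\pi_{k+1,i}}\le1-36\nu^2|\chi_k|+18\nu^2\chi_k^2\le e^{-18\nu^2|\chi_k|}.$$
Thus $(N\pi_{n,i})^{-1}\exp(18\nu^2\sum_{k<n}|\chi_k|)$ is a positive supermartingale starting at one. Ville's inequality and $\pi_{n,i}\le1$ give
$$\sum_{k\ge0}|\chi_k|\le W:=\frac{\log N+Z}{18\nu^2},\qquad \mathbb P\{Z>x\}\le e^{-x}.$$
If $|\chi_k|<1$, the point of $\mathcal J_k$ nearest to $z_k$ is at distance less than $\rho$ from $m_k$. This implies (10), so $M_n\le W$. Finally, $m_k>1$ is possible only if $m_k=l_k-2\rho$, and such a time is good. The case $m_k<-1$ is symmetric.

*Step 1B.* Times with $l_k>1$ or $u_k<-1$ are good, and $|m_k|\le1$ at all other times. Fix a stage $j$. All sums below run over its update times.

At an update time let $\bar w_k=\phi_k^{\mathrm T}\bar A_{k+1}^{-1}\phi_k$, computed before any reset. Since $\bar A_{k+1}\le2\bar A_k$, we have $\bar w_k>\rho^2/(16\bar\beta_j)$. Lemma 3 with $\gamma=1$ gives $\bar h\sum\bar w_k^2\le d/\bar\beta_j$. Therefore, if $n_j$ is the number of updates,
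$$n_j\le\frac{256\,d\,\bar\beta_j}{\bar h\rho^4},\qquad \sum\bar w_k\le\frac{16d}{\bar h\rho^2}. \tag{11}$$

Let $\bar V_k=\|\theta-\bar\theta_k\|^2_{\bar A_k}$ and $\bar e_k=z_k-m_k$. By Lemma 1, an update increases $\bar V_k$ by at most
$$\bar h\bar e_k^2-2\bar e_k\,\bar g_{k+1}(m_k)+K^2\bar w_k .$$
By (7) and Lemma 5, the middle term has conditional mean at most
$$-2\bar h\bar e_k^2+2\xi|\bar e_k|\le-\tfrac32\bar h\bar e_k^2+2\xi^2/\bar h .$$
Its modulus is at most $2K|\bar e_k|$. Apply Lemma 2 with $\mu=\bar h/(4K^2)$, and call the resulting variable $Z_j$. The terms in $\bar e_k^2$ cancel, so throughout the stage
$$\bar V_k\le\bar\beta_j+\frac{2\xi^2n_j}{\bar h}+\frac{16K^2d}{\bar h\rho^2}+\frac{4K^2Z_j}{\bar h}.$$
By (11) the second term is at most $\bar\beta_j/2$. Hence $\bar V_k\le3\bar\beta_j$ on the event $\{Z_j\le j+\log(2/p)\}$. On this event, whenever $m_k=\phi_k^{\mathrm T}\bar\theta_k$ and no update is made,
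$$\bar e_k^2\le\bar V_k\,\phi_k^{\mathrm T}\bar A_k^{-1}\phi_k<\rho^2 .$$
The stage then has at most $n_j\le Cd^Cj\log(2/p)$ bad times.

The exceptional events have total probability at most $\frac p2\sum_{j\ge1}e^{-j}<\frac p2$. Outside their union, summing over $j\le(1+\log r_n)^{1/4}$ gives the claimed bound. By the Borel–Cantelli lemma, only finitely many stages are exceptional almost surely. Each stage contains finitely many bad times, because a bad time has $\|\phi_k\|\ge\rho/2$ and so increases $r_k$ by at least $\rho^2/4$. Hence $W=\sup_nM_n(1+\log r_n)^{-1/2}$ is almost surely finite. $\blacksquare$

For the analysis of Step 2, put
$$V_k=\tilde\theta_k^{\mathrm T}A_k\tilde\theta_k,\qquad w_k=\phi_k^{\mathrm T}A_{k+1}^{-1}\phi_k,\qquad \mathcal L_n=\frac dh\log r_n,$$
$$x_k=z_k-t_k,\qquad s_k=t_k-\phi_k^{\mathrm T}\theta_k,\qquad e_k=x_k+s_k=\phi_k^{\mathrm T}\tilde\theta_k .$$
If $|m_k-z_k|<\rho$, then $t_k$ is the projection of $\phi_k^{\mathrm T}\theta_k$ onto an interval containing $z_k$. In that case
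$$x_ks_k\ge0,\qquad |x_k|\le\min\{2\rho,|e_k|\}. \tag{12}$$
This applies at every good active time. We write $\sum'$ for a sum over the good active times $k<n$.

By Lemma 6, (9) and the arithmetic–geometric mean inequality, for each constant $C$ there is a constant $C'$ with
$$CM_n\le\frac{\kappa d}h(1+\log r_n)+C'W^2\le\beta_n+C'W^2 . \tag{13}$$

**Lemma 7.** For suitable $c_0$ and $C_0$, there is an almost surely finite $U\ge W^2$, with $\mathbb P\{U\le\beta_0\}\ge1-3p/4$, such that for all $n$
$$V_n+2(1-2\kappa){\sum}'b_kh_kx_k^2\le6\beta_n+\frac{1+4\kappa}2\mathcal L_n+U . \tag{14}$$

***Proof of Lemma 7.*** The constants $C$ in this proof do not depend on $c_0$ or $C_0$. Write $g=g_{k+1}(t_k)$ at active times, and $g=0$ otherwise. At active times $\delta_k\le2\rho$ and
$$2he_k^2-2e_kv_{k+1}=2h(x_k^2-s_k^2)-2e_kg .$$
Thus Lemma 1, together with $\|\tilde\theta_k\|\le2$ and $a_k\le1$, gives
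$$V_{k+1}\le V_k+4(\beta_{k+1}-\beta_k)+a_k\big[2h(x_k^2-s_k^2)-2e_kg+w_kv_{k+1}^2\big]. \tag{15}$$
At a bad time, $|t_k|\le1$ by Lemma 6, so the bracket is at most $C$.

*Good active times.* We have $w_k\le1/\beta_0$ and $v_{k+1}^2\le(1+\kappa)g^2+8h^2s_k^2/\kappa$. By (9), the bracket in (15) is at most
$$2hx_k^2-(2-\kappa)hs_k^2+Y_{k+1},\qquad Y_{k+1}=-2e_kg+(1+\kappa)w_kg^2 .$$
By (12), $e_kx_k=|e_k||x_k|\ge x_k^2$. Lemma 4(a),(b) and $e_k^2\le2(x_k^2+s_k^2)$ then give
$$\begin{aligned}\mathbb E_kY_{k+1}&\le-(4h_k-2\kappa h)x_k^2+96L|e_k|\delta_k^{1+\alpha}+(1+\kappa)^2w_k\\&\le-(4h_k-2\kappa h)x_k^2+\kappa h(x_k^2+s_k^2)+C\delta_k^{2+2\alpha}+(1+3\kappa)w_k .\end{aligned}$$
Also $|Y_{k+1}|\le6|e_k|+18w_k$. Lemma 2 with $\mu=\min\{\kappa h/72,\kappa/324\}$ yields
$${\sum}'a_k(Y_{k+1}-\mathbb E_kY_{k+1})\le{\sum}'a_k\big[\kappa h(x_k^2+s_k^2)+\kappa w_k\big]+CZ .$$
The total coefficient of $s_k^2$ is $-(2-3\kappa)h<0$. That of $x_k^2$ is $2h-4h_k+4\kappa h\le-2(1-2\kappa)h_k$. Summing (15) and using $V_0\le\beta_0$, we obtain
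$$V_n+2(1-2\kappa){\sum}'b_kh_kx_k^2\le4\beta_n+(1+4\kappa)\sum_{k<n}a_kw_k+C\sum_{k<n}a_k\delta_k^{2+2\alpha}+C(M_n+Z). \tag{16}$$

*The variance term.* By (4) and (9),
$$\beta_kI\le A_k\le\beta_0r_kI,\qquad A_{k+1}\le2A_k .$$
The first inequality of Lemma 3 therefore gives
$$\sum_{k<n}a_kw_k\le\frac1{2h}\log\frac{\det A_n}{\det A_0}\le\frac{\mathcal L_n}2 . \tag{17}$$

*The bias term.* Put $\gamma=\alpha/2$. At active times, (3) and $A_{k+1}\le2A_k$ give $\delta_k^2\le4\beta_kw_k/\kappa$. Since also $\delta_k\le2\rho$,
$$\delta_k^{2+2\alpha}=\delta_k^\alpha(\delta_k^2)^{1+\gamma}\le C\rho^\alpha(\beta_kw_k)^{1+\gamma}.$$
Let $T_k=\operatorname{tr}A_k^{-\gamma}\le d\beta_k^{-\gamma}$. The second inequality of Lemma 3 and summation by parts give
$$\begin{aligned}2h\gamma\sum_{k<n}a_k(\beta_kw_k)^{1+\gamma}&\le\sum_{k<n}\beta_k^{1+\gamma}(T_k-T_{k+1})\\&\le\beta_0^{1+\gamma}T_0+\sum_{k=1}^{n-1}(\beta_k^{1+\gamma}-\beta_{k-1}^{1+\gamma})T_k\\&\le d\beta_0+(1+\gamma)d(\beta_n-\beta_0)\le2d\beta_n .\end{aligned}$$
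The bias term of (16) is thus at most $C\rho^\alpha d\beta_n=Cc_0^\alpha\beta_n$. We fix $c_0$ so that it is at most $\beta_n$.

Combining this with (13), (16) and (17) proves (14) with $U=C(W^2+Z)$, where $C\ge1$. With probability at least $1-3p/4$, the bound on $W$ in Lemma 6 holds and $Z\le\log(4/p)$. We fix $C_0$ so that $U\le\beta_0$ on this event. $\blacksquare$

***Proof of Theorems 1 and 2.*** Call time $k$ *early* if $\beta_k<U$. Early times form an initial segment on which $r_k<\exp(hU/(\kappa d))$. Hence
$$Q=\sum_{k\ \mathrm{early}}\|\phi_k\|^2$$
is almost surely finite, and $Q=0$ on $\{U\le\beta_0\}$. If $k$ is not early, then (14) and $\mathcal L_k\le\beta_k/\kappa$ give $V_k\le(7+1/\kappa)\beta_k\le2\beta_k/\kappa$.

We claim that
$$k\text{ good, inactive and not early}\ \Longrightarrow\ z_k\notin[l_k,u_k]\ \text{ and }\ \hat y_{k+1}=\hat y^*_{k+1}. \tag{18}$$
If $m_k<l_k-\rho$, then $t_k<l_k$, and $z_k<l_k$ by (10). The case $m_k>u_k+\rho$ is symmetric. In the remaining case (12) holds and the second test in (3) fails. Then
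$$x_k^2\le e_k^2\le V_k\,\phi_k^{\mathrm T}A_k^{-1}\phi_k<\delta_k^2 .$$
So $z_k$ and $t_k$ lie strictly beyond the same threshold, which proves (18).

Let $\mathcal T$ be the set of good times with $\hat y_{k+1}\ne\hat y^*_{k+1}$. The last two alternatives in (10) make the two predictions equal, so (12) holds on $\mathcal T$. By (18), each time in $\mathcal T$ is active or early. Since $|x_k|\le|e_k|\le2\|\phi_k\|$ on $\mathcal T$,
$$\sum_{k\in\mathcal T,\,k<n}b_kh_kx_k^2\le{\sum}'b_kh_kx_k^2+4HQ . \tag{19}$$

The excess loss at time $k$ is
$$R_{k+1}=|y_{k+1}-\hat y_{k+1}|-|y_{k+1}-\hat y^*_{k+1}|=-\int_{S_k(z_k)}^{S_k(t_k)}\sigma_{k+1}(x)\,dx .$$
For $k\in\mathcal T$, the range of integration lies between $z_k$ and $t_k$. Thus $|R_{k+1}|\le|x_k|$, and (6)–(8) give
$$\mathbb E_kR_{k+1}\le\int_0^{|x_k|}(2h_k+\kappa h)x\,dx\le(1+\kappa)h_kx_k^2 .$$
Apply Lemma 2 to $b_kR_{k+1}\mathrm I_{[k\in\mathcal T]}$ with $\mu=2\kappa h$, and call the resulting variable $Z'$. At bad times, $|R_{k+1}|\le|\hat y_{k+1}-\hat y^*_{k+1}|\le2$. Together with (19), this gives
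$$\max\{\mathrm{Reg}_n,\ h\,\mathrm{Err}_n\}\le(1+2\kappa){\sum}'b_kh_kx_k^2+C(M_n+Q+Z').$$
Now use (13), (14) and $\beta_n=\beta_0+\kappa\mathcal L_n$. The right side is at most
$$\Big[\frac{(1+2\kappa)(1+16\kappa)}{4(1-2\kappa)}+\kappa\Big]\mathcal L_n+\Xi,\qquad \Xi=C(\beta_0+U+Q+Z').$$
For $\kappa\le1/30$, the bracket is at most $(1+30\kappa)/4=(1+\eta)/4$. With probability at least $1-p$ we have $U\le\beta_0$, $Q=0$ and $Z'\le\log(4/p)$. This proves Theorem 1.

By (18), every time with $z_k\in[l_k,u_k]$ is active, bad or early. Therefore $\Gamma_n\le A_n/(2h)+(M_n+Q)I$, and
$$\tilde\theta_n^{\mathrm T}\Gamma_n\tilde\theta_n\le\frac{V_n}{2h}+4(M_n+Q).$$
Theorem 2 follows from (13) and (14). $\blacksquare$

***Proof of Theorem 3.*** We use Rissanen's coding argument [24], which applies because the $\ell_1$ loss is a logarithmic loss for this noise. Condition on any random seed of the predictor. The functions
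$$p_{\theta,n}=\prod_{k<n}he^{-2h|y_{k+1}-z_k|},\qquad q_n=\prod_{k<n}he^{-2h|y_{k+1}-\hat y_{k+1}|}$$
are probability densities on $\mathbb R^n$. The first is the density of the observations, the second does not depend on $\theta$, and $2h\,\mathrm{Reg}_n=\log(p_{\theta,n}/q_n)$.

Let $\check\theta_n$ be the vector of coordinatewise sample means, and let $E_n=\{\|\check\theta_n-\theta\|_\infty\le n^{-1/2}\log n\}$. Chebyshev's inequality gives $\mathbb P_\theta(E_n^c)=O(\log^{-2}n)$. For $s<d/2$, Fubini's theorem gives
$$\int_D\mathbb P_\theta\big(E_n\cap\{p_{\theta,n}\le n^sq_n\}\big)\,d\theta\le n^s\int q_n(y)\int_D\mathrm I_{E_n}\,d\theta\,dy\le n^s(2n^{-1/2}\log n)^d .$$
Both bounds are summable along $n=2^j$. By the Borel–Cantelli lemma, for almost every $\theta$, almost surely $2h\,\mathrm{Reg}_n>s\log n$ for all large $n=2^j$. Let $s$ increase to $d/2$ along a sequence, and note that $r_n=n+1$. $\blacksquare$

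***Proof of Theorem 4.*** Write $S$ for the saturation at $[\frac12,\frac32]$. Fix a $C^\infty$ function $\psi$ supported in $(-\frac12,\frac12)$, with $\psi(0)=1$ and $|\psi'|\le3$. For $|z|\le\frac14$, the map $\Psi_z(x)=x+z\psi(x)$ has derivative in $[\frac14,\frac74]$. It sends $0$ to $z$ and is the identity outside $(-\frac12,\frac12)$.

Let $\zeta$ be standard normal and put $\varepsilon^{(z)}=\Psi_z(\zeta)-z$. This variable has median zero and a positive $C^\infty$ density. The density is at least $\frac15$ at zero, at most $2$ everywhere, and Lipschitz uniformly in $z$. Moreover,
$$S(z+\varepsilon^{(z)})=S(\zeta).$$
Taking independent noises with $\varepsilon_{k+1}$ distributed as $\varepsilon^{(z_k)}$ proves (i).

For (ii), we use this noise to embed a hide-and-seek problem of the kind studied by Shamir [25]. We may assume $T\ge1$. Two independent uniform unit vectors have inner product larger than $\frac14$ in modulus with probability at most $2e^{-d/32}$ [27]. By a union bound, there are unit vectors $\varphi_1,\dots,\varphi_N$ with $|\varphi_i^{\mathrm T}\varphi_j|\le\frac14$ for $i\ne j$. Let the regressors cycle through them, and call each cycle a block.

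Under $\mathbb P_0$, let $\theta=0$ with standard normal noise. Under $\mathbb P_j$, let $\theta=\varphi_j$. The noise is then standard normal at position $j$, and is distributed as $\varepsilon^{(z_k)}$ at the other positions. The observations $Y_1,\dots,Y_N$ in a block are independent. All have the law of $S(\zeta)$, except that under $\mathbb P_j$ the variable $Y_j$ has the law of $S(1+\zeta)$.

Let $\Lambda$ be the likelihood ratio of $S(1+\zeta)$ to $S(\zeta)$, and let $\Phi$ be the standard normal distribution function. The ratio equals $\Phi(-\frac12)/\Phi(\frac12)$ at $y=\frac12$, equals $e^{y-1/2}$ in the interior, and equals $\Phi(-\frac12)/\Phi(-\frac32)$ at $y=\frac32$. Hence $\frac25\le\Lambda\le5$.

Let $X$ and $X'$ be the states before and after a block. The likelihood ratio of the transition from $X$ to $X'$ under $\mathbb P_j$ to that under $\mathbb P_0$ is
$$\bar\Lambda_j=\mathbb E_{\mathbb P_0}[\Lambda(Y_j)\mid X,X'] .$$
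It has mean one under $\mathbb P_0$. The bound $-\log x\le1-x+(1-x)^2/x$ and Pinsker's inequality give
$$\mathbb E_{\mathbb P_0}[-\log\bar\Lambda_j]\le\tfrac52\,\mathbb E_{\mathbb P_0}(\bar\Lambda_j-1)^2\le32\,\mathcal I(Y_j;X'\mid X),$$
where $\mathcal I$ is mutual information under $\mathbb P_0$. The $Y_j$ are independent of each other and of $X$, so
$$\sum_j\mathcal I(Y_j;X'\mid X)\le\mathcal I(Y_1,\dots,Y_N;X'\mid X)\le B .$$

Consider the sequence of states at the boundaries of the first $T$ blocks. By the chain rule, for some $j$ the relative entropy of its law under $\mathbb P_0$ with respect to its law under $\mathbb P_j$ is at most $32TB/N\le\frac12$. The total variation distance between these laws is then at most $\frac12$.

Given the state at the start of a block, the prediction $\hat y$ at position $j$ has the same law under $\mathbb P_0$ and $\mathbb P_j$, because $Y_j$ has not yet been seen. In every block, therefore,
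$$\mathbb P_0\{\hat y\ge\tfrac34\}+\mathbb P_j\{\hat y<\tfrac34\}\ge\tfrac12 .$$
The best prediction at this position is $\frac12$ under $\mathbb P_0$ and $1$ under $\mathbb P_j$. So under one of the two laws, the expected number of blocks with an error of at least $\frac14$ at position $j$ is at least $T/4$. This number never exceeds $T$, so it is at least $T/8$ with probability at least $\frac18$. On that event $\mathrm{Err}_{TN}\ge T/128$. $\blacksquare$

## IV. An example

We use the sensor and the noise of the simulation in [1], with a scalar regressor so that the comparison can be made exactly. Let $[l_k,u_k]=[0,25]$, $\phi_k=(-1)^k$, $b_k=1$ and $\theta=\frac12$. Let the noise be independent with
$$F(x)=(1-q)\Phi(x)+q\,\Phi(x/\sqrt{10}),\qquad 0<q\le1 .$$
Assumptions 1–4 hold with constants that do not depend on $q$, and $\Gamma_n=\lceil n/2\rceil$. By Theorem 2, Algorithm 1 with Step 1B has $|\tilde\theta_n|^2=O(\log n/n)$ almost surely.

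Now run TSWLAD on $D=[-1,1]$ as in that simulation, with unit step-size factors and the nominal law $\Phi$. Its estimate $\theta'_k$ converges to $\theta$ with probability zero.

To see this, recall that before projection its increment is $P_{k+1}\phi_kv'_{k+1}$. Here $v'_{k+1}$ is bounded, and the $\mathcal F_k$-measurable gain $P_{k+1}$ lies between two positive multiples of $1/(k+1)$. The martingale part of the sum of these increments therefore converges almost surely.

On the event $\{\theta_k'\to\frac12\}$, the projection is eventually inactive. Along even $k$,
$$\mathbb E_kv'_{k+1}=1-2F(\theta_k'-\tfrac12)\to0 .$$
Along odd $k$,
$$\mathbb E_kv'_{k+1}=\Phi(\theta'_k)-F(\tfrac12)\to q\Big[\Phi(\tfrac12)-\Phi\big(\tfrac1{2\sqrt{10}}\big)\Big]>0 .$$
The predictable part of the sum thus tends to $-\infty$, which is incompatible with convergence. This does not contradict the theorems of [1], which assume that the correct law is supplied.

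## V. Conclusion

Adaptive $\ell_1$ prediction from saturated observations requires neither a noise model nor excitation. A recursion of fixed dimension comes arbitrarily close to the optimal regret coefficient $d/(4h)$, and it identifies the parameter at the Lai–Wei rate of the unsaturated regressors. The memory needed for such guarantees depends on the regularity of the noise: $O(d^2)$ numbers suffice for analytic densities, while $C^\infty$ densities require exponentially many bits.

The algorithm still uses the bounds in Assumptions 1–4. Its design constants were chosen for the proofs and are conservative, and we have not tested it numerically. Adapting to unknown bounds, and removing the modulus of continuity at the median, remain open.

## Appendix

***Proof of Lemma 3.*** From $A\le A'-a\phi\phi^{\mathrm T}$ we get $\det A\le(1-aw)\det A'$, which gives the first inequality. The map $A\mapsto\operatorname{tr}A^{-\gamma}$ is convex, so
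$$\operatorname{tr}A^{-\gamma}-\operatorname{tr}(A')^{-\gamma}\ge\gamma\operatorname{tr}\big[(A')^{-1-\gamma}(A'-A)\big]\ge\gamma a\,\phi^{\mathrm T}(A')^{-1-\gamma}\phi .$$
Since $\|\phi\|\le1$, Jensen's inequality in an eigenbasis of $A'$ gives $\phi^{\mathrm T}(A')^{-1-\gamma}\phi\ge w^{1+\gamma}$. $\blacksquare$

***Proof of Lemma 4.*** We have $|g|=1$ unless $z_k+\varepsilon_{k+1}$ lies between $S_k(t)$ and $2S_k(t)-t$, in which case $|g|\le3$. That interval has length $\delta$. Thus $\mathbb E_kg^2\le1+8H\delta\le1+\kappa$, which proves (a).

Let $\delta'=S_k(t)-t$. By (6),
$$\mathbb E_kg=2G_k(x-\delta')-G_k(x-2\delta').$$
Since $2(x-\delta')-(x-2\delta')=x$, the first bound in (7) gives
$$|\mathbb E_kg-2h_kx|\le6L(|x|+2\delta)^{1+\alpha}\le12L|x|^{1+\alpha}+48L\delta^{1+\alpha}.$$
With (8), this proves (b).

If $\rho/4\le|x|\le c_1\rho$, the middle expression is at most $h\rho/4$ by (8), while $2h_k|x|\ge h\rho/2$. If $|x|>c_1\rho$, then $\operatorname{sgn}(x)G_k(x)\ge hc_1\rho=17H\rho$ by (7) and (8), while $|\mathbb E_kg-G_k(x)|\le8H\delta\le16H\rho$. In both cases (c) follows. $\blacksquare$

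***Proof of Lemma 5.*** Let $o_k$ be the point of $[l_k+\Delta/2,u_k-\Delta/2]$ nearest to zero. Then $|o_k|\le\frac32$. The map
$$\omega(x)=\tanh\frac{\pi(x-o_k)}{4\tau}$$
sends the strip $|\operatorname{Im}x|<\tau$ conformally onto the unit disc. Put
$$\omega_1=\tanh\frac{3\pi}{4\tau},\qquad \omega_0=\min\Big\{\tanh\frac{\pi\Delta}{8\tau},\ \frac{1-\omega_1}4\Big\}.$$
Then $|\omega(t)|\le\omega_1$ and $\omega^{-1}([-\omega_0,\omega_0])\subset[l_k,u_k]$. Since $\omega_1+\omega_0<1-\omega_0$, there is a smallest integer $J\ge1$ with
$$\frac{1+2\tau H}{1-\omega_1}\Big(\frac{\omega_1+\omega_0}{1-\omega_0}\Big)^{J+1}\le\xi .$$
Let $\varpi_i=\omega_0(2i/J-1)$ for $0\le i\le J$, and let $\mathsf L_i$ be the Lagrange basis polynomials for these nodes. Define
$$\bar g_{k+1}(t)=\sum_{i=0}^J\mathsf L_i(\omega(t))\,\sigma_{k+1}\big(\omega^{-1}(\varpi_i)\big),\qquad K=(2e/\omega_0)^J. \tag{20}$$
Since $J\le C\log(2/\xi)$, we have $K\le Cd^C$. Also,
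$$|\bar g_{k+1}(t)|\le\sum_{i=0}^J\frac{2^J}{(2\omega_0/J)^J\,i!\,(J-i)!}=\frac{(2J/\omega_0)^J}{J!}\le K .$$

By Assumption 4, the function $\tilde G(\varpi)=G_k(z_k-\omega^{-1}(\varpi))$ is analytic in the unit disc and bounded there by $1+2\tau H$. By (6), $\mathbb E_k\bar g_{k+1}(t)$ is its interpolating polynomial evaluated at $\omega(t)$. Hermite's remainder formula gives, for $\max\{\omega_0,\omega_1\}<s<1$,
$$G_k(z_k-t)-\mathbb E_k\bar g_{k+1}(t)=\frac1{2\pi\mathrm i}\oint_{|\varpi|=s}\ \prod_{i=0}^J\frac{\omega(t)-\varpi_i}{\varpi-\varpi_i}\ \frac{\tilde G(\varpi)}{\varpi-\omega(t)}\,d\varpi .$$
Letting $s\uparrow1$, the modulus is at most $\xi$ by the choice of $J$. $\blacksquare$

## References

[1] X. Zheng and L. Guo, "$L_1$-based adaptive identification with saturated observations," *IEEE Trans. Autom. Control*, vol. 70, pp. 5836–5847, 2025. arXiv:2412.10695.

[2] F. Wang, L. Zhang, and L. Guo, "Applications of nonlinear recursive identification theory in sentencing data analyses," *Sci. Sin. Inform.*, vol. 52, pp. 1837–1852, 2022.

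[3] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[4] L. Zhang, Y. Zhao, and L. Guo, "Identification and adaptation with binary-valued observations under non-persistent excitation condition," *Automatica*, vol. 138, 110158, 2022.

[5] L. Zhang and L. Guo, "Adaptive identification with guaranteed performance under saturated observation and nonpersistent excitation," *IEEE Trans. Autom. Control*, vol. 69, pp. 1584–1599, 2024.

[6] X. Zheng, Y. Jin, Y. Liu, and L. Guo, "$\ell_1$-based adaptive identification under quantized observations with applications," arXiv:2510.18738, 2025.

[7] J. L. Powell, "Least absolute deviations estimation for the censored regression model," *J. Econometrics*, vol. 25, pp. 303–325, 1984.

[8] M. Buchinsky and J. Hahn, "An alternative estimator for the censored quantile regression model," *Econometrica*, vol. 66, pp. 653–671, 1998.

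[9] S. Khan and J. L. Powell, "Two-step estimation of semiparametric censored regression models," *J. Econometrics*, vol. 103, pp. 73–110, 2001.

[10] V. Chernozhukov and H. Hong, "Three-step censored quantile regression and extramarital affairs," *J. Amer. Statist. Assoc.*, vol. 97, pp. 872–882, 2002.

[11] R. de Jong and A. M. Herrera, "Dynamic censored regression and the Open Market Desk reaction function," *J. Bus. Econom. Statist.*, vol. 29, 2011.

[12] Y. Huang, H. Ma, B. Zhang, and Q. Zheng, "Censored quantile regression for streaming data," arXiv:2612.04839, 2026.

[13] J. Guo, Y. Wang, W. Xue, Y. Zhao, and J.-F. Zhang, "Binary identification of FIR systems under nonstationary noise with unknown distributions," arXiv:2612.39257, 2026.

[14] Y. Shen, D. Xia, and W.-X. Zhou, "Online quantile regression," arXiv:2402.04602, 2024.

[15] W. M. Koolen, P. Grünwald, and T. van Erven, "Combining adversarial guarantees and stochastic fast rates in online learning," in *Proc. NeurIPS*, 2016.

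[16] I. Diakonikolas, D. M. Kane, L. Ren, and Y. Sun, "SQ lower bounds for learning single neurons with Massart noise," arXiv:2210.09949, 2022.

[17] M. R. Hestenes, "Extension of the range of a differentiable function," *Duke Math. J.*, vol. 8, pp. 183–192, 1941.

[18] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, pp. 169–192, 2007.

[19] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, pp. 136–143, 1963.

[20] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. AISTATS*, 2005.

[21] W. Zhang, J. He, Z. Fan, and Q. Gu, "On the interplay between misspecification and sub-optimality gap in linear contextual bandits," in *Proc. ICML*, 2023.

[22] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, vol. 19, pp. 297–331, 2019.

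[23] L. Guo, "Convergence and logarithm laws of self-tuning regulators," *Automatica*, vol. 31, pp. 435–450, 1995.

[24] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, pp. 629–636, 1984.

[25] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Proc. NeurIPS*, 2014. arXiv:1311.3494.

[26] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surv.*, vol. 17, pp. 257–317, 2020.

[27] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

[28] A. Carpentier, C. Vernade, and Y. Abbasi-Yadkori, "The elliptical potential lemma revisited," arXiv preprint, 2020.
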